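\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathpazo}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}[theorem]
\newcommand{\DFA}{\mathrm{DFA}}
\newcommand{\ADFA}{\mathrm{ADFA}}

\title{A Short Proof that Regular Languages Are\\
Hard to Learn from Next Symbol Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{Next Symbol Prediction} (NSP), every training string belongs to the
target language, and each of its prefixes is annotated with its own membership
and with the symbols that may follow it. Bhattamishra, Blunsom and Kanade proved
that DFAs, even acyclic DFAs of fixed word length, are no easier to PAC-learn
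from these annotations than from binary labels. We give a short proof. For
general DFAs it is enough to complement the target, which makes every
continuation label equal to $1$ and adds no states. For acyclic DFAs we keep
their padded language, but replace their structural lemma and their automaton
construction by one identity between quotients, with no loss in the parameters.
Cryptographic hardness of improper weak learning follows for both classes.
\end{abstract}

\section{Introduction}

We revisit the complexity of learning regular languages in the \emph{Next Symbol
Prediction} (NSP) setting. The learner sees random members of an unknown
language. At each position it is told whether the string could stop there and
which symbols could come next, and it has to reproduce all of this information
on a fresh string.

Labels of this kind have long served to test recurrent networks on formal
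languages \citep{gs01}. They also describe the tokens that a language model may
emit under truncated sampling, so an NSP learner can be used to learn the
support of such a model \citep{bbk25,bhk26}.

\citet{bbk25} formulated the PAC version of the problem and reduced conventional
learning of acyclic DFAs to it. By a theorem of \citet{kv94}, NSP learning is
therefore cryptographically hard. Their proof minimizes the target automaton,
assigns a depth to each live state, reroutes the dead transitions through a
chain of new states, and verifies the labels of the resulting machine. The
hardness result also appears in \citet{bhk26}; our comparisons are with the 2025
proof. In a related direction, \citet{dys26} prove NP-hardness of finding a
smallest DFA consistent with a prefix-closed sample, a problem in which the
hypothesis must itself be a DFA.

\textbf{Our contributions.} We show that hardness for DFAs needs no new states
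or transitions: one exchanges the accepting and rejecting states of the target
(Theorem~\ref{th:dfa}). We are not aware of an earlier use of this reduction. We
then prove the full acyclic theorem of \citet{bbk25}, with their bound on the
number of states, by reasoning only about languages (Theorem~\ref{th:adfa}). The
padded language in that proof is theirs, as is the simulation of examples in
Lemma~\ref{lem:sim}. Counting quotients in place of building an automaton is a
standard method, developed by \citet{brz09}; see \citet{dmpr24} for the state
complexity of operations on fixed-length languages.

\section{Problem Definition}

\textbf{Notation.} Let $\Sigma=\{0,1\}$ and let $\lambda$ be the empty string.
For a language $L$, the bit $L(w)$ indicates whether $w\in L$. All DFAs have
total transition functions, and $\DFA_n$ is the class of languages accepted with
at most $n$ states. The \emph{quotient} of $L$ by $w$ is
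$w^{-1}L=\{s: ws\in L\}$. By the Myhill--Nerode theorem \citep{ner58},
$L\in\DFA_n$ if and only if $L$ has at most $n$ distinct quotients.

\subsection{Next Symbol Prediction (NSP) Setting}

We use the model of \citet{bbk25}. For a language $K$, a string $w$ and a symbol
$\sigma$, the \emph{continuation bit} $\varphi_K(w,\sigma)$ is $1$ if $w\sigma$
is a prefix of a member of $K$, and $0$ otherwise. The label $f_K(x)$ of a
string $x$ lists the triples
\[
\big(\varphi_K(w,0),\ \varphi_K(w,1),\ K(w)\big)
\]
for all $|x|+1$ prefixes $w$ of $x$, shortest first. An exponent on a triple
denotes repetition.

\textbf{Predictors and loss.} Examples are pairs $(x,f_K(x))$, with $x$ drawn
independently from a distribution $\mathcal D$ supported on $K$. A predictor
$\hat f$ may have any representation that can be evaluated in polynomial time.
Its loss is $\Pr_{x\sim\mathcal D}[\hat f(x)\ne f_K(x)]$. In the
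\emph{conventional} setting with target $L\subseteq\Sigma^N$, examples are pairs
$(u,L(u))$ with $u$ drawn from any distribution $D$ on $\Sigma^N$, and a
classifier $h$ has loss $\Pr_{u\sim D}[h(u)\ne L(u)]$.

\section{Hardness of Learning}

In either setting, an \emph{efficient learner} attains loss at most $\epsilon$
with probability at least $1-\delta$, for every target in the class and every
admissible distribution. Its running time is polynomial in the string length,
the size bound, $1/\epsilon$ and $1/\delta$. A \emph{weak learner} runs in
polynomial time and need only attain loss $1/2-1/r$, where $r$ is polynomial in
the length and the size bound.

\textbf{Notation for classes.} For $N\ge1$ and a polynomial $p$, let
\[
\ADFA^N_n=\{L\in\DFA_n : L\subseteq\Sigma^N\},\qquad
\ADFA_{p(\cdot)}=\bigcup_{N\ge1}\ADFA^N_{p(N)}.
\]
A class $\mathcal C$ of subsets of $\Sigma^N$ \emph{reduces to NSP learning of}
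$\mathcal C'$ if every NSP learner for $\mathcal C'$ yields a conventional
learner for $\mathcal C$ with the same sample size, $\epsilon$ and $\delta$, at
an extra cost of $O(N)$ time per example and per prediction. Such a reduction
preserves both efficient and weak learning.

\textbf{Background.} The following result is needed only to turn the reductions
into cryptographic hardness.

\begin{theorem}[\citealp{kv94}]\label{th:kv}
For some polynomial $p$, a conventional weak learner for $\ADFA_{p(\cdot)}$
would give probabilistic polynomial-time algorithms for inverting RSA,
recognizing quadratic residues, and factoring Blum integers.
\end{theorem}

Both of our reductions append a $1$ to each example. They are
prediction-preserving reductions in the style of \citet{pw90}.

\begin{lemma}[Simulation]\label{lem:sim}
Let $v_0\ne v_1$ be label vectors computable from $N$ in time $O(N)$. Suppose
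that for each $L\in\mathcal C$ there is a $K\in\mathcal C'$ such that
\[
u1\in K\quad\text{and}\quad f_K(u1)=v_{L(u)}\qquad\text{for all }u\in\Sigma^N.
\]
Then $\mathcal C$ reduces to NSP learning of $\mathcal C'$.
\end{lemma}

\begin{proof}
Replace each example $(u,y)$ by $(u1,v_y)$. This gives i.i.d.\ positive examples
of $K$ with their correct labels. Run the NSP learner on them to get $\hat f$,
and let $h(u)=1$ exactly when $\hat f(u1)=v_1$. Since $v_0\ne v_1$, the
classifier $h$ is right on $u$ whenever $\hat f$ is right on $u1$. Its loss is
thus at most that of $\hat f$.
\end{proof}

\subsection{General DFAs}

\begin{theorem}\label{th:dfa}
$\ADFA^N_n$ reduces to NSP learning of $\DFA_n$.
\end{theorem}

\begin{proof}
Given $L\in\ADFA^N_n$, take $K=\Sigma^*\setminus L$. Exchanging accepting and
rejecting states shows that $K\in\DFA_n$. Every string of length other than $N$
lies in $K$. Hence $u1\in K$, all continuation bits are $1$, and so are all
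membership bits along $u1$ except possibly $K(u)=1-L(u)$. Apply
Lemma~\ref{lem:sim} with
\[
v_y=(1,1,1)^N\,(1,1,1-y)\,(1,1,1).\qedhere
\]
\end{proof}

\subsection{Boolean Acyclic DFAs}

The complement of $L$ is infinite, so a learner for fixed-length languages calls
for a different target. The next statement, with $n=p(N)$, is Theorem~3.4 of
\citet{bbk25} with the parameters of their proof made explicit. (For $n=1$ the
only language in the class is $\emptyset$.)

\begin{theorem}\label{th:adfa}
For $n\ge2$, $\ADFA^N_n$ reduces to NSP learning of $\ADFA^{N+1}_{n+N+1}$. In
particular, efficient NSP learnability of polynomial-size fixed-length acyclic
DFAs implies their efficient learnability in the conventional setting.
\end{theorem}

\begin{proof}
Given $L\in\ADFA^N_n$, take $K=\Sigma^N1\cup L0\subseteq\Sigma^{N+1}$.

\emph{Labels.} Every string of length at most $N$ extends to a member of
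$\Sigma^N1$. Also $K(u0)=L(u)$ and $K(u1)=1$ for $u\in\Sigma^N$. Since all
members of $K$ have length $N+1$, we get $f_K(u1)=v_{L(u)}$ with
\[
v_y=(1,1,0)^N\,(y,1,0)\,(0,0,1).
\]

\emph{Size.} Strings longer than $N$ give only the quotients $\{\lambda\}$ and
$\emptyset$ of $K$. For $|w|\le N$,
\begin{equation}\label{eq:quot}
w^{-1}K=\Sigma^{N-|w|}\,1\ \cup\ (w^{-1}L)\,0 .
\end{equation}
If $L=\emptyset$, this makes $N+3\le n+N+1$ quotients in all. Otherwise, an
empty $w^{-1}L$ forces $1\le|w|\le N$, which leaves $N$ possible values of
\eqref{eq:quot}. A nonempty $w^{-1}L$ determines \eqref{eq:quot}, because its
members have length $N-|w|$, and the finite language $L$ has at most $n-1$
nonempty quotients. So $K$ has at most $2+N+(n-1)$ quotients, and
Lemma~\ref{lem:sim} applies.
\end{proof}

\begin{corollary}[Cryptographic hardness]\label{cor:hard}
Suppose that one of the problems in Theorem~\ref{th:kv} cannot be solved in
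probabilistic polynomial time. Then DFAs have no weak NSP learner, and neither
does $\ADFA_{q(\cdot)}$ for some polynomial $q$.
\end{corollary}

\begin{proof}
Take $p$ from Theorem~\ref{th:kv} and put $q(M)=p(M-1)+M$. By
Theorem~\ref{th:dfa} or Theorem~\ref{th:adfa}, respectively, either learner
would give a conventional weak learner for $\ADFA_{p(\cdot)}$.
\end{proof}

\textbf{Boolean formulas.} If a formula $g(z_1,\dots,z_N)$ defines $L$, then
$g\vee z_{N+1}$ defines $\Sigma^N1\cup L0$. The computation of the labels above
holds for every $L\subseteq\Sigma^N$. Lemma~\ref{lem:sim} therefore also gives
the reduction for formulas in \citet{bbk25}.

\subsection{Discussion}

No step restricts the form of $\hat f$, so the hardness covers improper
learners. Theorem~\ref{th:dfa} shows that it persists for cofinite languages,
whose continuation bits carry no information at all. In Theorem~\ref{th:adfa},
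the labels come directly from the inclusions
$\Sigma^N1\subseteq K\subseteq\Sigma^{N+1}$. The learner never sees an automaton
for $K$, so there are no transitions to define or verify. All that remains of
the depth lemma of \citet{bbk25} is the remark that a nonempty quotient
$w^{-1}L$ reveals $|w|$.

\textbf{Keeping the polynomial fixed.} The theorem of \citet{bbk25} names the
same class in its hypothesis and its conclusion. Its proof, like ours, calls the
NSP learner with length $N+1$ and $p(N)+N+1$ states. On a stricter reading, the
learner is available only for the one family $\ADFA_{p(\cdot)}$. The following
supplement, which has no counterpart in their argument, covers that reading too.
It also allows $q=p$ in Corollary~\ref{cor:hard}.

\begin{proposition}
For every polynomial $p$, an efficient (respectively, weak) NSP learner for
$\ADFA_{p(\cdot)}$ yields an efficient (respectively, weak) conventional learner
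for $\ADFA_{p(\cdot)}$.
\end{proposition}

\begin{proof}
Suppose first that $p(M)-M\to\infty$, so that this polynomial grows at least
linearly. Given $N$, put $n=\max\{2,\lfloor p(N)\rfloor\}$ and choose $M>N$ with
$M=O(N+n)$ and $p(M)\ge M+n$. Let $k=M-N-1$, and take $K$ and $v_y$ from the
proof of Theorem~\ref{th:adfa}. The language $1^kK\subseteq\Sigma^M$ has $k$
more quotients than $K$, hence at most $M+n\le p(M)$. The label of $1^ku1$ in it
is $(0,1,0)^k\,v_{L(u)}$. The proof of Lemma~\ref{lem:sim} now applies with
$1^ku1$ in place of $u1$, at polynomial cost.

Otherwise $p(N)\le N+c$ for all $N$ and some integer $c\ge2$, and we show that
the class is efficiently learnable outright. Let $L\in\ADFA^N_{N+c}$ be
nonempty. Each length $i\in\{0,\dots,N\}$ contributes at least one nonempty
quotient $w^{-1}L$ with $|w|=i$, and different lengths contribute different
ones. Call $i$ a \emph{cut} if it contributes exactly one, denoted $R_i$. Both
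$0$ and $N$ are cuts, and at most $c-2$ lengths are not. A string
$u\in\Sigma^N$ lies in $L$ exactly when $(u_{i+1}\cdots u_j)^{-1}R_i=R_j$ for
all consecutive cuts $i<j$. Each of these conditions involves fewer than $c$
bits. So $L$, like $\emptyset$, is defined by a CNF with at most $c$ literals
per clause, and for constant $c$ such formulas are efficiently PAC-learnable
\citep{val84}.
\end{proof}

\end{document}
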